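\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\newcommand{\CLEX}{\mbox{\sc C\&Lex}}
\newcommand{\CTREE}{\mbox{\sc C\&LexTree}}
\newcommand{\Least}{\mathit{Least}}
\newcommand{\Greatest}{\mathit{Greatest}}
\newcommand{\Mark}{\mathit{Mark}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\rest}{\mathit{rest}}
\newcommand{\lk}{\triangleleft}

\begin{document}
\pagestyle{plain}
\title{Combining Nested Lexicographic Orderings and Global Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Katsirelos, Narodytska and Walsh enforce domain consistency on two lexicographically ordered rows of length $n$, each subject to a constraint $C$, with $O(n)$ calls to a domain consistency propagator for $C$. We extend this to $m$ rows ordered by a hierarchy of height $h$, in which rows are sorted within groups, groups within larger groups, and so on. Our propagator makes $O(hmn)$ calls. For every complete $k$-ary hierarchy and $n\ge6$, we prove that any black-box propagator needs $\Omega(hmn)$ calls. When $C$ is given as a smooth decomposable circuit, as is possible for regular and context-free languages, we remove the overhead factor $n$.
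\end{abstract}

\sloppy
\section{Introduction}

Rows of a matrix model are often interchangeable, and the usual remedy is to order them lexicographically \cite{flener}. Each row typically also carries a problem constraint, such as the working rules of one employee. A solver that propagates the two kinds of constraint separately can miss a great deal of pruning. Katsirelos, Narodytska and Walsh \cite{knw} therefore introduced \CLEX, which orders two rows of length $n$ and imposes a constraint $C$ on both. Their main result turns any domain consistency propagator for $C$ into one for \CLEX, at the price of $O(n)$ calls.

That result covers a single exchange of two rows. A roster has many employees, and its symmetry may be nested: nurses are interchangeable within a team, teams within a ward, and wards within a hospital. To break all this symmetry we must sort at every level. If every group has two parts, we can apply the construction of \cite{knw} to its own output. However, the overheads multiply. For $m=2^h$ rows we get a bound of $\prod_{t<h}O(2^tn)=(mn)^{O(\log m)}$ calls, which is not polynomial. For groups with three or more parts, even this is not available.

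We show that the overheads of the levels need only be added. Our results are as follows.
\begin{itemize}
\item Given domain consistency propagators for the row constraints, we enforce domain consistency on their conjunction with all the orderings of a hierarchy of height $h$ using $O(hmn)$ calls (Theorem~\ref{t:main}). This is $O(mn)$ for a chain of $m$ rows, and is never more than $O(mn\log m)$.
\item If the row constraints are smooth decomposable circuits, the factor $n$ disappears (Theorem~\ref{t:circuit}). For two rows constrained by a grammar $G$ in Chomsky normal form, the time falls from the $O(n^4|G|)$ of the generic method in \cite{knw} to $O(n^3|G|)$.
\item If a propagator accesses $C$ only through calls, it needs $\Omega(hmn)$ of them on every complete $k$-ary hierarchy with $n\ge 6$, even if it is randomized (Theorem~\ref{t:lower}). Under the Strong Exponential Time Hypothesis, access to a description of $C$ does not in general reduce the overhead for two rows to $n^{1-\varepsilon}$ (Corollary~\ref{c:seth}).
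\end{itemize}

\section{Background}

We consider a matrix with rows $X_1,\dots,X_m$, where $m\ge2$. Each row is a sequence of $n$ variables with finite nonempty integer domains, and all $mn$ variables are distinct. The domain sizes in any one row sum to at most $d$, so $d\ge n$. Comparing or marking a value takes constant time. Between vectors, $<$ and $\le$ always denote the lexicographic order. For a set $A$ of vectors, we write $A[L,U]=\{y\in A: L\le y\le U\}$.

A value of a variable is \emph{supported} in a constraint if it occurs in a solution lying within the domains. Enforcing \emph{domain consistency} (DC) means deleting exactly the unsupported values. Row $r$ is subject to a constraint $C_r$, for which we have a DC propagator. A \emph{box} is a product of $n$ sets of values. A \emph{call} gives the propagator a box and receives the values that occur in solutions within that box, or a failure if there is no such solution. A call takes time at most $c$. In this notation the propagator of \cite{knw} takes $O(n(c+d))$ time.

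A \emph{lower bound} on a vector $y$ is a condition $y\ge x$, a condition $y>x$, or the empty condition. The vector $x$ need not lie within the domains. The conjunction of two lower bounds is again a lower bound. \emph{Upper bounds} are defined dually.

\section{The \CTREE\ constraint}

A \emph{hierarchy} is an ordered rooted tree whose leaves, from left to right, are the rows. We identify a node $v$ with the set of rows below it, and write $|v|$ for their number and $X_v$ for their concatenation. Every internal node has at least two children and is either \emph{sorted} or \emph{free}. The children of a sorted node all have the same number of rows.

\begin{definition}
\CTREE\ holds iff $C_r(X_r)$ holds for every row $r$, and $X_{v_1}\le\dots\le X_{v_k}$ holds for every sorted node with children $v_1,\dots,v_k$.
\end{definition}

A sorted root with two leaves gives \CLEX. Free nodes group parts that are not interchangeable, such as the senior and the junior staff of a team. When the children of each sorted node have identical subtrees, the orderings select one matrix from each orbit of the group generated by permuting those children. These groups are built from symmetric groups by direct and wreath products, for which such ordering constraints are well known \cite{grayland}.

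A free child of a free node can be merged into its parent, so we assume there is none. The number of rows then at least halves in any two steps down the tree. Hence the height $h$ is $O(\log m)$, and
\begin{equation}\label{e:sizes}
\sum_{u\text{ on a downward path from }v}|u|\le4|v|,
\qquad\qquad \sum_{v}|v|\le(h+1)m .
\end{equation}

\begin{example}\label{e:teams}
Take three teams of two rows, with $n=1$, every internal node sorted, and no row constraints. Let the domains be
\[
(0,4),\qquad (Y\in\{0,1\},\ Z\in\{1,\dots,5\}),\qquad (1,2).
\]
The middle team must be $(0,4)$, $(0,5)$, $(1,1)$ or $(1,2)$. Thus \CTREE\ deletes $Z=3$. Suppose instead that we post \CLEX\ on each pair of adjacent teams, with $C$ stating that a team is sorted. Nothing is deleted. In particular, $Z=3$ is supported by $(1,3)$ in the first constraint and by $(0,3)$ in the second.
\end{example}

With two rows, the supported assignments of a row are the solutions of $C$ in one interval, and the algorithm of \cite{knw} rests on this fact. The example shows that it fails in a hierarchy. An interval can split when we descend a level, and we will have to control this splitting.

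\subsection{Propagating \CTREE}

Let $A_v$ be the set of assignments to $X_v$, within the domains, that satisfy all row constraints and orderings in the subtree of $v$. For a lower bound $\lambda$, let $\Least_v(\lambda)$ be the least member of $A_v$ that satisfies $\lambda$. For an upper bound $\mu$, define $\Greatest_v(\mu)$ dually. Either operation may report that there is no such member. For a row $r$ and members $L\le U$ of $A_r$, the operation $\Mark_r(L,U)$ marks the values that occur in $A_r[L,U]$.

We refer to $\Least_r$, $\Greatest_r$ and $\Mark_r$ at a leaf $r$ as \emph{row operations}. They are our only access to the row constraints, and the methods of \cite{knw} suffice to implement them.

\begin{proposition}\label{p:row}
A row operation takes $O(n)$ calls and $O(n(c+d))$ time.
\end{proposition}
\begin{proof}
To find the least solution in a box, we filter the box, fix the first variable to its least remaining value, filter again, and continue from left to right. By DC, each choice is the least that can be extended to a solution. This handles the empty bound.

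The vectors above $x$ are partitioned into boxes $Q_1,\dots,Q_n$, where $y\in Q_i$ iff $y$ agrees with $x$ before position $i$ and $y[i]>x[i]$. In increasing order these are $Q_n,\dots,Q_1$. We test $x$ itself if the bound allows it, then test the boxes in this order, and take the least solution in the first box that has one. $\Greatest_r$ is dual.

For $\Mark_r$, the case $L=U$ is trivial. Otherwise let $p$ be the first position where they differ. A vector strictly between $L$ and $U$ shares their common prefix. It either has $L[p]<y[p]<U[p]$, or first departs from $L$ upwards after $p$, or first departs from $U$ downwards after $p$. So the interval is a union of at most $2n+1$ boxes, and we filter each of them. \qed
\end{proof}

We say that a computation has \emph{cost} $O(t)$ if it uses $O(t)$ row operations and $O(hnt)$ further time.

\subsubsection{Finding the least and greatest members.}

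Fix an internal node $v$, and refer to its children by the indices $1,\dots,k$. Write $x\lk y$ for $x\le y$ if $v$ is sorted, and let $x\lk y$ always hold if $v$ is free. In both cases the relation survives decreasing $x$ or increasing $y$, and
\[
A_v=\{(y_1,\dots,y_k): y_j\in A_j\text{ for all }j,\ \ y_1\lk y_2\lk\dots\lk y_k\}.
\]
We abbreviate $(y_1,\dots,y_{j-1})$ to $y_{<j}$, and use $y_{\le j}$ and $y_{>j}$ likewise. Following the backward pass of Carlsson and Beldiceanu \cite{chain}, define the \emph{caps} of $v$ by
\[
\kappa_k=\max A_k,\qquad \kappa_j=\max\{z\in A_j: z\lk\kappa_{j+1}\}\quad(j<k).
\]
Let $\nxt_j(x)$ be the least $z\in A_j$ with $x\lk z$. We set $\nxt_j(x)=\infty$ if there is none, and $\nxt_j(\infty)=\infty$. This function is nondecreasing and is computed by one application of $\Least_j$. If $x\le\kappa_{j-1}$ then $\nxt_j(x)\le\kappa_j$.

\begin{proposition}\label{p:caps}
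$A_v$ is nonempty iff all its caps exist. In that case:
\begin{enumerate}
\item every $y\in A_v$ has $y_j\le\kappa_j$ for all $j$;
\item a sequence $y_1\lk\dots\lk y_j$ with each $y_i\in A_i$ extends to a member of $A_v$ iff $y_j\le\kappa_j$, and its greatest extension is then $(y_{\le j},\kappa_{>j})$.
\end{enumerate}
\end{proposition}
\begin{proof}
If the caps exist, they form a member $\kappa$ of $A_v$. Conversely, let $y\in A_v$. Then $\kappa_k$ exists and $y_k\le\kappa_k$. If $y_{j+1}\le\kappa_{j+1}$ then $y_j\lk\kappa_{j+1}$, so $\kappa_j$ exists and $y_j\le\kappa_j$. This proves the equivalence and part 1. Part 2 follows from part 1, because $y_j\le\kappa_j$ implies $y_j\lk\kappa_{j+1}$ for $j<k$. \qed
\end{proof}

A direct recursion for $\Least_v$ would try to keep a child equal to its bound, and would return to that child if a later one failed. Such repeated visits multiply over the levels. The caps tell us in advance whether equality can be kept.

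\begin{proposition}\label{p:least}
Suppose the caps of all internal nodes in the subtree of $v$ exist and are known. Then $\Least_v$ and $\Greatest_v$ have cost $O(|v|)$.
\end{proposition}
\begin{proof}
At a leaf there is nothing to prove. Let $v$ be internal.

\emph{Computing $\Least_v(\lambda)$.} Since $\kappa=\max A_v$, the answer $y^*$ exists iff $\kappa$ satisfies $\lambda$. Suppose it does. For $j=1,\dots,k$, let $y_j$ be the least $z\in A_j$ such that
\[
\text{(a) }\ j=1\text{ or }y_{j-1}\lk z,\qquad\qquad
\text{(b) }\ (y_{<j},z,\kappa_{>j})\text{ satisfies }\lambda .
\]
Assume inductively that $y_{<j}=y^*_{<j}$. By Proposition~\ref{p:caps}, $y^*_j$ satisfies (a) and (b). So $y_j$ exists and $y_j\le y_j^*\le\kappa_j$. Then $(y_{\le j},\kappa_{>j})$ is a member of $A_v$ that satisfies $\lambda$, which forces $y_j\ge y^*_j$. Hence $y=y^*$.

Condition (a) is a lower bound on $z$, and so is (b). Indeed, (b) is empty if $\lambda$ is. Otherwise let $x$ be the vector in $\lambda$. If $y_{<j}>x_{<j}$, then (b) is again empty. If $y_{<j}=x_{<j}$, then (b) says $z\ge x_j$ when $(x_{\le j},\kappa_{>j})$ satisfies $\lambda$, and $z>x_j$ when it does not. One right-to-left scan of $x$ and $\kappa$ decides this for every $j$. We therefore apply $\Least$ once to each child and spend $O(n|v|)$ time at $v$. In total there is at most one row operation per row, and $O(n|v|)$ further time per level.

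\emph{Computing $\Greatest_v(\mu)$.} If $\mu$ is empty, return $\kappa$. Otherwise let $x$ be the vector in $\mu$. With two applications of $\Least$ to each child, we decide whether $x_j\in A_j$ and compute $g_1=\min A_1$ and $g_j=\nxt_j(x_{j-1})$ for $j>1$. Proposition~\ref{p:caps} then tells us which prefixes of $x$ extend to members of $A_v$. If $x\in A_v$ and $\mu$ allows equality, return $x$.

Otherwise we need a member below $x$. One that first differs from $x$ at child $j$ exists iff $x_{<j}$ extends to a member and $g_j<x_j$. Both conditions are clearly necessary. They are sufficient because the first implies $g_j\le\kappa_j$. If no $j$ qualifies, there is no answer. Otherwise take the largest such $j$, and let $z$ be the greatest member of $A_j$ with $z<x_j$ and $z\le\kappa_j$. As $z\ge g_j$, the answer is $(x_{<j},z,\kappa_{>j})$. Finding $z$ takes one application of $\Greatest$ to one child. The recursion thus follows a single path, and (\ref{e:sizes}) bounds its cost by $O(|v|)$. \qed
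\end{proof}

\subsubsection{Projecting an interval onto the children.}

The next result controls the splitting seen in Example~\ref{e:teams}. Apart from two known points, each child receives an interval that ends at its cap. At most one child receives a second interval.

\begin{proposition}\label{p:project}
Let $v$ be an internal node as in Proposition~\ref{p:least}, and let $L<U$ be members of $A_v$. At cost $O(|v|)$ we can compute thresholds $t_j\in A_j\cup\{\infty\}$, and at most one index $q$ together with a member $a_q<U_q$ of $A_q$, such that for every $j$
\[
\{y_j:y\in A_v[L,U]\}=\{L_j,U_j\}\ \cup\ A_j[t_j,\kappa_j]\ \cup\
\begin{cases}A_q[a_q,U_q]&\text{if }j=q,\\ \emptyset&\text{otherwise.}\end{cases}
\]
Every finite $t_j$ is at most $\kappa_j$.
\end{proposition}
\begin{proof}
Let $p$ be the first child where $L$ and $U$ differ. A member $y$ of $A_v$ lies strictly between them iff it has one of the following types.
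\begin{itemize}
\item \emph{Up at $i$}, for $i>p$: here $y_{<i}=L_{<i}$ and $y_i>L_i$.
\item \emph{Down at $i$}, for $i\ge p$: here $y_{<i}=U_{<i}$ and $y_i<U_i$. For $i=p$ we also require $y_p>L_p$.
\end{itemize}
Let $b_i=\Least_i(>L_i)$ if $i>p$ and $L_i<\kappa_i$, and let $b_i=\infty$ otherwise. Let $a_p=\Least_p(>L_p)$, and let $a_i=\nxt_i(U_{i-1})$ for $i>p$. Note that $a_i\le U_i$ for all $i\ge p$. By Proposition~\ref{p:caps}, the $i$th components of the members that are up at $i$ form exactly $A_i[b_i,\kappa_i]$. Those of the members that are down at $i$ form exactly $A_i[a_i,U_i]\setminus\{U_i\}$.

Consider a nonempty type at $i$, with least $i$th component $g_i$, and put $g_j=\nxt_j(g_{j-1})$ for $j>i$. By induction $g_j\le\kappa_j$. Before $i$, members of this type copy $L$ or $U$. For $j>i$, their $j$th components form exactly $A_j[g_j,\kappa_j]$. One inclusion follows from monotonicity of $\nxt$ and Proposition~\ref{p:caps}. For the other, given $z\in A_j[g_j,\kappa_j]$, extend the prefix of the type by $g_i,\dots,g_{j-1},z,\kappa_{>j}$.

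Let $q$ be the first index $i\ge p$ with $a_i<U_i$. If there is none, all down types are empty. Otherwise let $g_q=a_q,g_{q+1},\dots,g_k$ be the sequence of the type down at $q$. Starting from $g_q\le U_q$, induction gives
\[
g_i\le\nxt_i(U_{i-1})=a_i\le U_i\qquad(i>q).
\]
A member $y$ that is down at some $i>q$ therefore has $y_i\ge g_i$, and so $y_j\in A_j[g_j,\kappa_j]$ for all $j\ge i$. Its earlier components are those of $U$. It contributes nothing new to any projection, and we may discard all down types after $q$.

Every remaining interval ends at a cap, except $A_q[a_q,U_q]$. We may include its end $U_q$, since $U$ itself is in $A_v[L,U]$. Let $t_j$ be the least lower end among the other intervals at child $j$, or $\infty$ if there are none. By monotonicity of $\nxt$, we have $t_1=\infty$ and
\[
t_j=\min\{b_j,\nxt_j(e_{j-1})\}\qquad(j>1),
\]
where $e_q=\min\{t_q,a_q\}$ and $e_i=t_i$ for $i\ne q$. Computing all the $a_j$, $b_j$ and $t_j$ takes at most three applications of $\Least$ to each child. By Proposition~\ref{p:least} the cost is $O(|v|)$. \qed
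\end{proof}

\subsubsection{A filtering algorithm for \CTREE.}

A \emph{task} at a node $v$ is a pair $L\le U$ of members of $A_v$. It stands for the obligation to mark all values occurring in $A_v[L,U]$. Algorithm~\ref{a:main} moves these obligations down to the leaves. The caps do not depend on the task, so all the intervals that end at a given cap merge into one.

\begin{algorithm}
\caption{Enforcing DC on \CTREE}\label{a:main}
\begin{algorithmic}[1]
\State Compute the caps of all internal nodes bottom-up, and fail if one does not exist \label{l:caps}
\State Create the task $(\min A_{\mathit{root}},\max A_{\mathit{root}})$ at the root \label{l:root}
\For{each internal node $v$, parents before children}
  \State $\tau_j\gets\infty$ for every child $j$
  \For{each task $(L,U)$ at $v$}
    \State Mark the values in $L$ and in $U$
    \If{$L<U$}
      \State Apply Proposition~\ref{p:project}, and set $\tau_j\gets\min\{\tau_j,t_j\}$ for every $j$
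      \State If $q$ exists, pass the task to child $q$ as $(a_q,U_q)$ \label{l:pass}
    \EndIf
  \EndFor
  \State Create the task $(\tau_j,\kappa_j)$ at every child $j$ with $\tau_j\ne\infty$ \label{l:create}
\EndFor
\State Run $\Mark_r(L,U)$ for each task $(L,U)$ at each row $r$
\State Delete all unmarked values
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:main}
Given DC propagators for the row constraints, Algorithm~\ref{a:main} enforces DC on \CTREE\ for any hierarchy of height $h$. It uses $O(hm)$ row operations and $O(h^2mn)$ further time. In particular, it makes $O(hmn)$ calls and takes $O(hmn(c+d+h))$ time.
\end{theorem}
\begin{proof}
If a cap is missing, some $A_v$ is empty and failure is correct. Otherwise $A_{\mathit{root}}$, which is the set of solutions, is nonempty. Say that a value is \emph{covered} if it is marked, or occurs in $A_v[L,U]$ for a task $(L,U)$ at a node $v$ not yet processed. After line~\ref{l:root}, the covered values are exactly the supported ones. By Proposition~\ref{p:project}, processing an internal node does not change the set of covered values. Neither does processing a row. Hence the values marked at the end are exactly the supported ones.

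The caps of $v$ take one application of $\Greatest$ to each child, at cost $O(|v|)$. By (\ref{e:sizes}), lines~\ref{l:caps} and~\ref{l:root} have cost $O(hm)$. Lines~\ref{l:root} and~\ref{l:create} create at most one task at each node. Line~\ref{l:pass} moves a task created at $v$ along a single downward path, and processing it at a node $u$ has cost $O(|u|)$. By (\ref{e:sizes}), its total cost is $O(|v|)$, and all tasks together have cost $O(hm)$. The last statement follows from Proposition~\ref{p:row}. \qed
\end{proof}

\begin{example}
In Example~\ref{e:teams}, consider the task $((0,4),(1,2))$ at the middle team, whose caps are $(1,5)$. Proposition~\ref{p:project} gives $p=1$, $t_2=b_2=5$, $q=2$ and $a_2=1$. The ends of the task mark $Z=4$ and $Z=2$. The task passed to $Z$ is $(1,2)$, and the task created there is $(5,5)$. Only $Z=3$ stays unmarked.
\end{example}

\subsection{The \CTREE\ constraint with decomposable circuits}

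For a deterministic automaton, \cite{knw} avoids the factor $n$ by following paths in a layered graph, which reads the variables from left to right. We now avoid it for a larger class of representations, in which the variables need not be read in any fixed order.

A \emph{smooth decomposable circuit}, or smooth DNNF \cite{darwiche}, is an acyclic circuit of AND and OR gates whose leaves are literals $X[i]=z$. The \emph{scope} of a gate is the set of variables below it. The inputs of an AND gate have disjoint scopes, the inputs of an OR gate have equal scopes, and the output has all $n$ variables in its scope. A \emph{derivation} starts at the output and takes all inputs of each AND gate it reaches and one input of each OR gate it reaches. Its literals assign every variable exactly once. The circuit represents the set of assignments obtained in this way. Its \emph{size} is the number of gates and wires.

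\begin{proposition}\label{p:circuit}
If $C_r$ is given by a smooth decomposable circuit of size $s$, a row operation takes $O(s+d)$ time.
\end{proposition}
\begin{proof}
\emph{Least and greatest members.} We use the standard incremental filter for such circuits \cite{qw,jung}. Delete the literals outside the current box. Then repeatedly delete any AND gate that has lost an input, any OR gate that has lost all its inputs, and any gate or literal, other than the output, that has no parent left. No derivation within the box is affected. Conversely, a surviving literal has a surviving path to the output, and this path can be completed to a surviving derivation. So the filter enforces DC. With counters each wire is handled a constant number of times, and a whole decreasing sequence of boxes takes $O(s+d)$ time.

For a lower bound with vector $x$, we go through $i=1,\dots,n$. We first record whether $X[i]$ has a surviving value above $x[i]$, and then fix $X[i]=x[i]$, stopping on failure. This single decreasing sequence tells us whether $x\in A_r$, and which boxes $Q_i$ of Proposition~\ref{p:row} contain a solution. The greedy search in the chosen box is a second decreasing sequence. This gives $\Least_r$, and $\Greatest_r$ is dual.

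\emph{Marking.} We first mark the solutions $y\ge L$ in a box $Q$. On $\{-\infty,-n,\dots,n\}$, let $\alpha\circ\beta$ be whichever of $\alpha$ and $\beta$ comes later in the list
\[
0,\,-1,\,1,\,-2,\,2,\,\dots,\,-n,\,n,\,-\infty .
\]
This operation is associative and commutative, with identity $0$. For finite $\beta$, the map $\alpha\mapsto\alpha\circ\beta$ sends an interval containing $\beta$ to $\beta$ and fixes everything else. For $\beta=-\infty$ it is constant. In both cases it is nondecreasing in the usual order, so $\circ$ distributes over $\max$.

Give the literal $X[i]=z$ the weight $-\infty$ if $Q$ excludes it, and the weight $(n+1-i)\operatorname{sgn}(z-L[i])$ otherwise. The weight of a derivation is the $\circ$-product of the weights of its literals. For an assignment $y\in Q$ this is the weight at the first position where $y$ differs from $L$, or $0$ if $y=L$. Thus the weight is nonnegative iff $y\in Q$ and $y\ge L$.

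We now run the inside-outside recurrences, as in weighted grammar filtering \cite{wcfg}, with $\max$ and $\circ$ as the two operations. Let $\mathit{in}(g)$ be the weight if $g$ is a literal, the maximum of $\mathit{in}$ over its inputs if $g$ is an OR gate, and their $\circ$-product if $g$ is an AND gate. Let $\mathit{out}$ be $0$ at the output. Elsewhere, $\mathit{out}(g)$ is the maximum contribution of a parent $g'$. An OR parent contributes $\mathit{out}(g')$. An AND parent contributes the $\circ$-product of $\mathit{out}(g')$ and the $\mathit{in}$ values of its other inputs. With prefix and suffix products at each AND gate, all this takes $O(s+d)$ time.

The choices below different inputs of an AND gate are independent, as their scopes are disjoint. By distributivity, $\mathit{in}(g)\circ\mathit{out}(g)$ is therefore the greatest weight of a derivation through $g$. We mark the literals for which it is nonnegative. Solutions $y\le U$ are handled dually.

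Finally, let $L<U$ first differ at position $p$, and fix their common prefix. The interval consists of the vectors with $y[p]=L[p]$ and $y\ge L$, those with $L[p]<y[p]<U[p]$, and those with $y[p]=U[p]$ and $y\le U$. Each part is a box with at most one bound, so three runs suffice. The case $L=U$ is trivial. \qed
\end{proof}

Together with Theorem~\ref{t:main}, this proves the following.

\begin{theorem}\label{t:circuit}
If every row constraint is given by a smooth decomposable circuit of size at most $s$, then DC on \CTREE\ can be enforced in $O(hm(s+d)+h^2mn)$ time. For a chain of $m$ rows the time is $O(m(s+d))$.
\end{theorem}

For a chain, this matches the time needed to run the circuit filter on each row with no ordering at all. An automaton with $T$ transitions, deterministic or not, unfolds into a circuit of size $O(nT)$. A grammar $G$ in Chomsky normal form gives a circuit of size $O(n^3|G|)$ \cite{qw}. With domains contained in the alphabet, a chain of $m$ rows therefore takes $O(mnT)$ and $O(mn^3|G|)$ time respectively.

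\section{Lower bounds}

A \emph{black-box} algorithm knows the hierarchy and the domains, but learns about the row constraint only through calls. We let it call the propagator on any box, whether or not the box lies within the domains, and we place no limit on its other computation.

\begin{theorem}\label{t:lower}
Let $k\ge2$, $h\ge1$ and $n\ge6$. Consider the complete $k$-ary hierarchy of height $h$, with $m=k^h$ rows, all internal nodes sorted, and the same constraint $C$ on every row. Suppose that a randomized black-box algorithm enforces DC on \CTREE\ with probability at least $2/3$ on every instance. Then on some instance its expected number of calls is at least $\frac{hm}{24}\lfloor\frac{n-4}{2}\rfloor$.
\end{theorem}

The proof is a sensitivity argument in the style of \cite{nisan}. We build a constraint $C_0$ and $\Omega(hmn)$ hidden tuples. Adding any one of these tuples to $C_0$ changes the correct output, but one call can detect at most two of them.

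\subsubsection{The construction.}

We first rank the rows. For a leaf $v$, let $\rest(v)$ be the empty list. If $v$ has children $v_1,\dots,v_k$ with first rows $f_1,\dots,f_k$, let
\[
\rest(v)=f_2,\dots,f_k,\ \rest(v_k),\dots,\rest(v_1).
\]
This lists all rows of $v$ except the first. Let $\rho(r)$ be the position of row $r$ in the list $1,\rest(\mathit{root})$. By induction from the root, the first row of every node $v$ comes before $\rest(v)$ in this list. Hence, if a node $B$ has first row $f$ and next sibling $B'$, then
\begin{equation}\label{e:rank}
\rho(f)<\rho(t)\ \text{ for all }t\in B',\qquad
\rho(t)<\rho(r)\ \text{ for all }t\in B',\ r\in B\setminus\{f\}.
\end{equation}
Row $r$ of $B$ corresponds to row $r+|B|$ of $B'$.

Call $B$ \emph{active} if it has a next sibling and, in case $B$ is a first child, its parent is the root or a last child. An \emph{active pair} $(B,r)$ consists of an active node $B$ and a row $r\in B$. At each depth from $1$ to $h$, the fraction of nodes that are active is at least $(k-2)/k$ for $k\ge3$, and at least $1/4$ for $k=2$. So there are at least $hm/4$ active pairs.

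Let $N=\lfloor(n-4)/2\rfloor$ and $\theta=(10)^N$. A row has the form $(P,P',Z,T,T')$, where $P,P'\in\{1,\dots,m\}$, the block $Z$ consists of $2N$ Boolean variables, and $T,T'$ are \emph{tags}. If $n$ is odd, we append a variable with a fixed value. The constraint $C_0$ allows three kinds of tuple:
\begin{enumerate}
\item[(i)] $\sigma_r=(\rho(r),\rho(r),\theta,r,r)$, for each row $r$;
\item[(ii)] for each active pair $(B,r)$, with $p=\rho(r+|B|)$, all tuples $(p,p',z,-r,-r)$ such that $(p',z)>(p,\theta)$;
\item[(iii)] all tuples whose tags are two distinct elements of $\{-m,\dots,-1\}$.
\end{enumerate}
In row $r$, the variables $P$, $P'$ and $Z$ have their full domains, and both tags have the domain
\[
\{r,-r\}\ \cup\ \{r+|B| : (B,r)\text{ is active and }r\text{ is not the last row of }B\}.
\]
No row can take a tuple of kind (iii). Each tuple of $C_0$ available to row $r$, other than $\sigma_r$, \emph{belongs} to an active pair $(B,r)$: it is either $\sigma_{r+|B|}$ or a tuple of kind (ii) for that pair. Such a tuple has first entry $\rho(r+|B|)$. It is at least $\sigma_{r+|B|}$, and is strictly greater if $r$ is the last row of $B$.

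For $1\le i\le N$ let $z^i=(10)^{i-1}\,0\,1^{2N-2i+1}$, and note that $z^i<\theta$. For each active pair $(B,r)$, with $p=\rho(r+|B|)$, the \emph{hidden tuples} are
\[
w(B,r,i)=(p,p,z^i,-r,-r),\qquad 1\le i\le N .
\]
They are pairwise distinct and lie outside $C_0$. There are at least $hmN/4$ of them.

\begin{proposition}\label{p:sensitive}
Let $B$ be an active node with first row $f$. In \CTREE, the value $\rho(f+|B|)$ of $X_f[1]$ is unsupported when $C=C_0$. It is supported when $C$ contains $C_0$ and some hidden tuple $w(B,r,i)$.
\end{proposition}
\begin{proof}
Let $C=C_0$. We show that every solution has $X_t\le\sigma_t$ for all $t$. The first claim then follows from $\rho(f)<\rho(f+|B|)$.

Suppose not, and let $e$ be the last row with $X_e>\sigma_e$. Then $X_e$ belongs to an active pair $(E,e)$. By (\ref{e:rank}), $e$ must be the first row of $E$. Let $E'$ be the next sibling of $E$. We claim that every row $t\in E$ has $X_t\ge\sigma_{t+|E|}$, with strict inequality at the last row of $E$. This holds if $X_t$ belongs to $(E,t)$, and in particular for $t=e$. For $t\ne e$ there are three other cases.
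\begin{itemize}
\item $X_t=\sigma_t$. Then $X_t[1]=\rho(t)>\rho(t+|E|)$ by (\ref{e:rank}).
\item $X_t$ belongs to $(F,t)$, where $F$ is a proper descendant of $E$. Then $t+|F|\in E\setminus\{e\}$, so $X_t[1]=\rho(t+|F|)>\rho(t+|E|)$ by (\ref{e:rank}).
\item $X_t$ belongs to $(F,t)$, where $F$ is a proper ancestor of $E$. Then $e+|E|$ is a row of $F$ other than the first. Applying (\ref{e:rank}) to $F$ gives $X_t[1]=\rho(t+|F|)<\rho(e+|E|)=X_e[1]$. This is impossible, because the first row of a subtree that is sorted at every level is its least row.
\end{itemize}
This proves the claim. With the choice of $e$ it gives $X_E>(\sigma_t)_{t\in E'}\ge X_{E'}$, which violates an ordering.

Now let $C$ contain $C_0$ and $w=w(B,r,i)$. Give each row $t\notin B$ the tuple $\sigma_t$. Within $B$, give each row $t<r$ the tuple $\sigma_{t+|B|}$, give row $r$ the tuple $w$, and give each row $t>r$ any tuple of kind (ii) for $(B,t)$. These tuples lie within the domains, and $X_t[1]=\rho(t+|B|)$ for every $t\in B$. Since $w<\sigma_{r+|B|}$, we have $X_B<X_{B'}$.

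We show that any other adjacent siblings $E,E'$ are strictly ordered by their first entries. If they are proper descendants of $B$, these entries are copied from the corresponding siblings in $B'$, and (\ref{e:rank}) applies. Otherwise each of their first rows $t$ has first entry $\rho(t)$, unless $t=f$, in which case the entry is larger. By (\ref{e:rank}), a violation would require $E$ to be a proper ancestor of $B$ with first row $f$. Then $B$ is a first child, so its parent is the root or a last child. The parent has no next sibling, so it is not $E$. No higher ancestor has first row $f$. Hence we have a solution, and it supports the stated value. \qed
\end{proof}

A hidden tuple $w$ is \emph{visible} in a box $Q$ if $w\in Q$ and some entry of $w$ is not supported by $C_0$ within $Q$. Otherwise, a call on $Q$ has the same answer for $C_0$ and for $C_0\cup\{w\}$.

\begin{proposition}\label{p:visible}
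At most two hidden tuples are visible in any box $Q$. Moreover, if $w(B,r,i)\in Q$, then no $w(B,r,j)$ with $j>i$ is visible in $Q$.
\end{proposition}
\begin{proof}
We begin with the second statement, and may assume that $w(B,r,j)\in Q$. At positions $2j-2$ and $2j-1$, the word $z^j$ has zeros and $z^i$ has ones. Changing either of these zeros to a one produces a word above $\theta$. This gives two tuples of kind (ii) in $Q$, which between them support every entry of $w(B,r,j)$.

Next, suppose $Q$ contains a hidden tuple $w$ with tags $-r$, and another with tags $-r'\ne-r$. Changing either tag of $w$ to $-r'$ gives a tuple of kind (iii) in $Q$. These two tuples support every entry of $w$. So if any hidden tuple is visible, all hidden tuples in $Q$ have the same tags $-r$.

Suppose three of these have first entries $p_1<p<p_2$, and let the middle one be $w=(p,p,z,-r,-r)$. Then $(p_1,p,z,-r,-r)$ and $(p,p_2,z,-r,-r)$ are tuples of kind (ii) in $Q$, and they support every entry of $w$. A visible tuple must therefore have the least or the greatest first entry among the hidden tuples in $Q$. Given $r$, the first entry determines $B$. For each of these at most two nodes $B$, the second statement leaves at most one visible tuple. \qed
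\end{proof}

\begin{proof}[of Theorem~\ref{t:lower}]
Fix a hidden tuple $w$, and run the algorithm on $C_0$ and on $C_0\cup\{w\}$ with the same random choices. The runs coincide unless the first one makes a call in which $w$ is visible. By Proposition~\ref{p:sensitive}, the two correct outputs differ. Both runs are correct with probability at least $1/3$, so such a call occurs with probability at least $1/3$. We sum over all $w$ and apply Proposition~\ref{p:visible}. Twice the expected number of calls on $C_0$ is then at least $hmN/12$. \qed
\end{proof}

Taking $k=2$ and $h=1$ shows that the $O(n)$ calls of \cite{knw} are optimal. The same instance gives a conditional time bound for an explicitly described constraint. In the Orthogonal Vectors problem we are given $u_1,\dots,u_N,v_1,\dots,v_N\in\{0,1\}^\ell$ and ask whether $u_i\cdot v_j=0$ for some $i,j$. By the reduction of Williams \cite{williams}, the Strong Exponential Time Hypothesis (SETH) implies that for $\ell=\lceil\log^2N\rceil$ no algorithm solves this problem in $O(N^{2-\varepsilon})$ time, for any $\varepsilon>0$.

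\begin{corollary}\label{c:seth}
There is a family of constraints $C$ on $n$ variables, with domains of constant size and descriptions of size $O(n\log^2n)$, on which DC can be enforced in $O(n\log^2n)$ time. For this family, SETH rules out enforcing DC on \CLEX\ in $O(n^{2-\varepsilon})$ time, for every $\varepsilon>0$.
\end{corollary}
\begin{proof}
Take $k=2$, $h=1$ and $n=2N+4$. There is one active pair, with hidden tuples $w_1,\dots,w_N$. An instance of Orthogonal Vectors describes the constraint
\[
C=C_0\cup\{w_i: u_i\cdot v_j=0\text{ for some }j\}.
\]
By Proposition~\ref{p:sensitive}, \CLEX\ supports $X_1[1]=2$ iff the instance has an orthogonal pair. This gives the lower bound.

It remains to enforce DC on $C$ in a box $Q$. The constraint $C_0$ is accepted by a layered automaton of constant width, so we find the values it supports in $O(n)$ time. A scan of prefixes and a scan of suffixes find the least $i$ with $w_i\in Q$, if there is one, in $O(n)$ time. By Proposition~\ref{p:visible}, no other hidden tuple can support an additional value. We decide whether $w_i\in C$ in $O(N\ell)$ time, and add its values if so. \qed
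\end{proof}

\section{Related and future work}

The closest work is \cite{knw}, which treats two rows with an arbitrary constraint and supplies the ideas behind Proposition~\ref{p:row}. It was preceded by a combination of lexicographic ordering with sums \cite{hkw}. Carlsson and Beldiceanu \cite{chain} propagate a chain of unconstrained rows by computing extreme solutions. Orbitopal fixing and its extension to general domains use the same principle in integer programming \cite{bendotti,unified}. The case $h=1$ of Theorem~\ref{t:main} is a natural combination of \cite{chain} and \cite{knw}. Propositions~\ref{p:least} and~\ref{p:project} are what allow the levels to be nested at additive cost.

Ordering constraints for direct and wreath products are constructed in \cite{grayland}, and complete symmetry breaking predicates for automorphism groups of trees in \cite{anders}. Those results concern the size and completeness of the constraints. We know of no earlier polynomial DC propagator for nested orderings with arbitrary row constraints, and of no earlier lower bound on the number of calls. Lexicographic bounds have been extracted from ordered decision diagrams in set solvers \cite{hawkins}. The circuits of Theorem~\ref{t:circuit} need be neither ordered nor deterministic.

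Some restriction on how the ordered vectors overlap is necessary unless $\mathrm{P}=\mathrm{NP}$. Enforcing DC on the orderings of both the rows and the columns of a matrix is NP-hard, even without row constraints \cite{generator}. Our bounds are for a single invocation, and we have not evaluated the algorithms experimentally. It remains to be seen how much of the work on caps and tasks can be reused down a branch of the search tree, and which constraints without small decomposable circuits also admit row operations at the cost of a constant number of calls.

\end{document}
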